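# Sharp Rates for Embeddings of Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlation network is built from $n$ noisy time series of length $T$ by using their pairwise correlations as edge weights. Levin (2026) bounded the $(2,\infty)$-norm error of its adjacency spectral embedding and conjectured that the bound is minimax optimal up to logarithms and the condition number. We determine the worst-case error of this embedding up to absolute constants. Our upper bound holds for every $n$, $T$ and spectrum, and does not involve the condition number. In Levin's setting it is $\sqrt{(d+\log n)/(\gamma T)}+1/\gamma$, where $d$ is the latent dimension and $\gamma$ is the signal-to-noise ratio. A different estimator removes the term $1/\gamma$ when the smallest signal eigenvalue exceeds $2$ by a fixed margin, and the threshold $2$ cannot be lowered. These results disprove the conjecture. For $\gamma$ above a constant and away from the threshold, we obtain the minimax rate up to constants, apart from a polylogarithmic factor in one range of parameters.

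## 1 Introduction

In neuroscience, finance and microbiome research, networks are often computed rather than observed. Each vertex carries a time series, and an edge records the correlation of two series. Such networks are routinely analyzed with the adjacency spectral embedding (ASE; Sussman et al., 2012), although most theory for the ASE requires conditionally independent edges.

Levin (2026) gave a theory suited to this setting. If the noiseless series span a low-dimensional space, for instance because they involve few frequencies, then the network has latent positions, and the ASE estimates them uniformly over the vertices. That guarantee requires $n=O(T)$ and a signal-to-noise ratio much larger than the condition number. Levin asked whether the condition number can be removed, and conjectured that the rate is otherwise minimax optimal up to logarithms.

We answer both questions. Theorem 1 gives a smaller bound for the ASE, with no condition number and no restriction on $n$, $T$ or the spectrum. Theorem 2 shows that every term of this bound is attained. Theorem 3 identifies the minimax rate, which can be polynomially smaller again. It also shows that consistent estimation remains possible when the signal-to-noise ratio tends to zero.

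**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb O_d$ for the $d\times d$ orthogonal matrices. For a matrix $B$, $\|B\|$ is its spectral norm, $\|B\|_{2,\infty}$ its largest row norm, $B^+$ its pseudoinverse, and $B_{\mathcal K}$ its submatrix with rows in $\mathcal K$. Individual rows are treated as column vectors. For symmetric matrices, $G=G'\pm K$ means $-K\preceq G-G'\preceq K$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. Division by zero is defined to give zero.

## 2 Model Setup and Main Results

Let $n\ge2$. We observe $Z=Z^\star+N\in\mathbb R^{n\times T}$, where $Z^\star$ is deterministic. Put $M=I-T^{-1}\mathbf 1\mathbf 1^\top$ and suppose that $\sigma_i^{\star2}=\|MZ_i^\star\|^2/T>0$. Let $S,E,Y$ have rows
$$
s_i=\frac{MZ_i^\star}{\sqrt T\sigma_i^\star},\qquad e_i=\frac{MN_i}{\sqrt T\sigma_i^\star},\qquad y_i=\frac{s_i+e_i}{\|s_i+e_i\|}.
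$$
The true and observed correlation networks are $R^\star=SS^\top$ and $R=YY^\top$.

Suppose that $R^\star$ has rank $d$, with nonzero eigenvalues $\lambda_1^\star\ge\dots\ge\lambda_d^\star$ and condition number $\kappa=\lambda_1^\star/\lambda_d^\star$. Write $S=U\Lambda^{1/2}V^\top$ for the singular value decomposition. The latent positions are the rows $x_i$ of $X^\star=U\Lambda^{1/2}=SV$, and they are unit vectors. The ASE of $R$ is $\hat X=Y\hat V$, where $\hat V$ holds $d$ leading right singular vectors of $Y$. We measure error by
$$
\ell(X,X')=\min_{Q\in\mathbb O_d}\|X-X'Q\|_{2,\infty}.
$$

**Assumption 1.** The rows of $N$ are independent, and $N_i$ is $\nu_i$-subgaussian: $\mathbb E\exp(u^\top N_i)\le\exp(\nu_i\|u\|^2/2)$ for all $u\in\mathbb R^T$.

For $\gamma,\lambda>0$, let $\mathcal P=\mathcal P(n,T,d,\gamma,\lambda)$ be the class of models satisfying Assumption 1 with
$$
\operatorname{rank}R^\star=d,\qquad \lambda_d^\star\ge\lambda,\qquad \nu_i\le\sigma_i^{\star2}/\gamma\quad\text{for all }i.
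$$
Since $R^\star$ has trace $n$, we always take $d\lambda\le n$.

Theorem 1 of Levin (2026) assumes in addition that $n=O(T)$, $\lambda_d^\star=\Omega(1)$, $\kappa=o(T)$ and $\kappa\log T=o(\gamma)$. Its conclusion is
$$
\ell(\hat X,X^\star)\le C\sqrt{\frac{d\log T}{\gamma\lambda_d^\star}}\left[1+\kappa\left(\kappa\sqrt{\frac{\log n}{\gamma}}+\frac1{\sqrt T}\right)\|R^\star\|_{2,\infty}\right].\tag{1}
$$

### 2.1 The error of the adjacency spectral embedding

Our rates are expressed through
$$
\rho=\frac1{\sqrt{\gamma T}},\qquad \varepsilon=\rho\sqrt{d+\log n},\qquad \beta=\frac1{\sqrt{\gamma(1+\gamma\lambda)}},\qquad \theta=\min\Big\{1,\frac{n\rho^2}{\lambda}\Big\}.
$$

**Theorem 1.** *For every model in $\mathcal P$, with probability at least $1-n^{-2}$,*
$$
\ell(\hat X,X^\star)\lesssim r_{\rm ASE}:=\varepsilon+\frac1\gamma+\beta+\theta^2\min\Big\{1,\sqrt{\lambda+n\rho^2}\Big\}.
$$

The proof is in Appendix C. The term $\varepsilon$ comes from noise inside the signal space. The term $1/\gamma$ is the classical attenuation of correlations by measurement error (Spearman, 1904). The term $\beta$ matters only when $\lambda<1$. The last term arises because temporally dependent noise can tilt the estimated signal space, and it is $O(\beta)$ when $n=O(T)$.

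In particular, if $n=O(T)$ and $\lambda_d^\star=\Omega(1)$, then for every condition number,
$$
\ell(\hat X,X^\star)=O\left(\sqrt{\frac{d+\log n}{\gamma T}}+\frac1\gamma\right).\tag{2}
$$
Since $\|R^\star\|_{2,\infty}\ge\sqrt{\lambda_d^\star}$, the right side of (1) is at least a constant multiple of
$$
\sqrt{\frac{d\log T}{\gamma\lambda_d^\star}}+\frac{\kappa^2\sqrt{d\log T\log n}}{\gamma}.
$$
Thus (2) gains a factor of order at least $\sqrt{T/\lambda_d^\star}\ge\sqrt{dT/n}$ in the first term, and removes the whole numerator of the second. Without any lower bound on $\lambda_d^\star$, Theorem 1 still gives error $O(\gamma^{-1/2})$ when $n=O(T)$.

The next assumption is used only for lower bounds.

**Assumption 2.** $2\le d\le T/4$ and $n\ge C_0d\max\{1,\lambda\}$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.** *Under Assumption 2, there is a model in $\mathcal P$ for which $\ell(\hat X,X^\star)\gtrsim\min\{1,r_{\rm ASE}\}$ with probability at least $1/3$.*

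### 2.2 The minimax rate

Define
$$
r_\star=\varepsilon+\theta\min\{\theta,\gamma^{-1/2}\}+\beta\,\mathbf 1\{\lambda<2\}.
$$

**Theorem 3.** *For each $\delta\in(0,1]$ there are positive constants $\gamma_0,C_1,C_2,c,C$, depending only on $\delta$, with the following property. Suppose that either*

*(i) $\gamma\ge\gamma_0$ and $|\lambda-2|\ge\delta$, or*

*(ii) $\lambda\ge C_1\log n+C_2\gamma^{-2}(1+n/T)$.*

*Then:*

*(a) Under Assumption 2, every estimator based on $Z$ has error at least $c\min\{1,r_\star\}$ with probability at least $1/3$ under some model in $\mathcal P$. The lower bound $c\min\{1,\varepsilon\}$ holds even if $\kappa$ is required to be at most an absolute constant.*

*(b) There is a randomized estimator, using only $R$ and the parameters $(n,T,d,\gamma,\lambda,\delta)$, whose error is at most $C(r_\star+\omega\varepsilon)$ with probability at least $1-n^{-2}$ under every model in $\mathcal P$. Here*
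$$
\omega=\log\Big(\frac{2n}{d\lambda}\Big)\sqrt{\frac{\log n}{\gamma}}\quad\text{if }2<\lambda<C_1\log n,\qquad \omega=0\quad\text{otherwise}.
$$

Theorems 2 and 3 are proved in Appendix F.

Consider again the assumptions of (1), and take $\lambda\asymp\lambda_d^\star$ with $\lambda\ge2+\delta$. Then $n/(d\lambda)\lesssim\kappa$, so $\omega=o(1)$. Also $\theta=O(1/\gamma)$ and $\theta\lesssim\kappa\varepsilon^2$, so $\theta^2=O(\varepsilon^2)$. Theorem 3 therefore gives error
$$
O\left(\sqrt{\frac{d+\log n}{\gamma T}}\right),
$$
and this is optimal up to a constant.

For example, let $d\ge2$ and $\kappa$ be bounded, with $n\asymp T^{1/4}$ and $\gamma=T^{1/2}$. Up to logarithms, the bound (1) is $T^{-3/8}$, the worst-case error of the ASE is $T^{-1/2}$, and the minimax rate is $T^{-3/4}$. Hence the conjecture of Levin (2026) is false, and the ASE itself is not minimax optimal.

Condition (ii) covers weak signals. If $n\asymp T\asymp\lambda$ and $d$ is bounded, it gives consistency for $\gamma$ as small as a constant multiple of $n^{-1/2}$. By Theorem 2, uniform consistency of the ASE requires $\gamma\to\infty$.

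To our knowledge, (1) is the only earlier bound for this problem. The nearest related work is on heteroscedastic PCA (Zhang et al., 2022; Abbe et al., 2022), which concerns the singular vectors of an unstandardized signal. Zhou and Chen (2025) remove the condition number there, under incoherence and entrywise independent noise. Agterberg et al. (2022) allow dependence within rows, under incoherence and $n\lesssim T$, with bounds that involve the condition number. For networks with independent edges, Yan and Levin (2023) give minimax lower bounds, and Liu et al. (2026) study the bias of spectral embeddings.

Several of our tools have precedents. Appendix B treats left and right singular spaces separately, as in Cai and Zhang (2018), and uses the familiar fact that Procrustes alignment errors are of second order (see Cape et al., 2019). The threshold $\lambda=2$ reflects the coherence threshold $1/2$ of Saunderson et al. (2012) for noiseless diagonal and block-diagonal plus low-rank decompositions. Lemma 7 is a stability statement at that threshold. Comparing independent subsamples to correct the bias of PCA is an idea of Koltchinskii and Lounici (2016), and the determinant argument in Lemma 4 is familiar from row sampling (Cohen et al., 2016).

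## 3 Discussion and Conclusion

The condition number plays no role in the worst-case error of the ASE of a correlation network. In the setting of Levin (2026), the ASE falls short of the optimal rate only through the attenuation term $1/\gamma$. This term can be removed when $\lambda\ge2+\delta$ and cannot when $\lambda\le2-\delta$.

Some questions remain open. Our constants deteriorate as $\lambda\to2$, and Theorem 3 does not cover small $\gamma$ outside condition (ii). We do not know whether the term $\omega\varepsilon$ is necessary; it can matter only when both $\lambda$ and $\gamma$ are at most polylogarithmic in $n$. The estimators of Theorem 3 use the class parameters and nonconvex minimization, and we make no claim about their computational cost. Finally, the lower bounds use the freedom of Assumption 1, so they need not persist when the noise law is known.

## Appendix A: Controlling the Noise

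The rows of $E$ are independent and $\rho^2$-subgaussian. The following lemma is standard (see Vershynin, 2018, Chapter 4).

**Lemma 1.** *Let $G$ have $k$ independent $\rho^2$-subgaussian rows. Let $A,B$ be fixed conformable matrices, $t\ge1$, and $u=\operatorname{rank}A+\operatorname{rank}B+t$. Each of the following holds with probability at least $1-e^{-t}$:*
$$
\|AGB\|\lesssim\rho\|A\|\|B\|\sqrt u,\qquad \|A(G^\top G-\mathbb EG^\top G)B\|\lesssim\rho^2\|A\|\|B\|(\sqrt{ku}+u).
$$

*Proof.* For unit vectors $a,b$, the variable $a^\top Gb$ is $\rho^2$-subgaussian. The variable $a^\top(G^\top G-\mathbb EG^\top G)b$ is a sum of $k$ independent centered variables with subexponential norm $O(\rho^2)$. Apply the subgaussian tail bound and Bernstein's inequality, respectively. Then take a union bound over $1/4$-nets of the unit spheres of the row space of $A$ and the column space of $B$. ∎

Put
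$$
\xi=\rho\sqrt{T+\log n},\qquad \eta=\varepsilon+1/\gamma,\qquad \psi_0=\min\{1,\xi/\sqrt\lambda\}.
$$
By Lemma 1 and a union bound over rows, there is an event $\mathcal E$ of probability at least $1-n^{-2}/3$ on which
$$
\|EV\|_{2,\infty}\lesssim\varepsilon,\qquad \|E\|_{2,\infty}+\|U^\top E\|\lesssim\xi,\qquad \|E\|\lesssim\rho\sqrt{n+T}.\tag{3}
$$

Write $Y=D(S+E)$ with $D=\operatorname{diag}(1/\|s_i+e_i\|)$. We have $\|s_i+e_i\|^2=1+2x_i^\top V^\top e_i+\|e_i\|^2$ and $\xi^2\le1/\gamma+\varepsilon^2$. So if $\eta$ is below a small absolute constant, then on $\mathcal E$,
$$
\xi^2\le\eta,\qquad \|D-I\|\lesssim\eta,\qquad \|D-I\|\le1/2.\tag{4}
$$
Finally, $\xi\asymp\gamma^{-1/2}$ if $\log n\le T$, and $\xi\lesssim\varepsilon$ otherwise. Hence
$$
\psi_0\xi\lesssim\varepsilon+\beta.\tag{5}
$$

## Appendix B: Controlling Singular Subspaces

In this appendix we assume (3) and (4). Let $P=VV^\top$, $P_\perp=I-P$ and $\hat P=\hat V\hat V^\top$.

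We use the following consequence of Weyl's inequality. If $\operatorname{rank}B\le d$ and $\Pi$ projects onto $d$ leading right singular vectors of $B'$, then
$$
\|B'(I-\Pi)\|\le\|B'-B\|,\qquad \|B(I-\Pi)\|\le2\|B'-B\|.\tag{6}
$$
The analogous statement holds for left singular vectors.

**Lemma 2.** *Let $W\in\mathbb R^{T\times d}$ have orthonormal columns, possibly depending on the data, and let $P'=WW^\top$. Then*
$$
\ell(YW,X^\star)\lesssim\eta+\|P'-P\|\big(\xi+\|S(I-P')\|_{2,\infty}\big).
$$

*Proof.* Take the polar decomposition $W^\top V=QK$, with $Q\in\mathbb O_d$ and $0\preceq K\preceq I$. Then
$$
\|W^\top s_i-Qx_i\|=\|(I-K)x_i\|\le\|(I-K^2)x_i\|=\|V^\top(I-P')s_i\|\le\|P'-P\|\,\|(I-P')s_i\|.
$$
Also $\|W^\top e_i\|\le\|V^\top e_i\|+\|P'-P\|\|e_i\|$ and $\|y_i-s_i-e_i\|\lesssim\eta$. Add these bounds and use (3). ∎

**Lemma 3.** *The quantities $g=\|S(I-\hat P)\|$ and $\psi=\|\hat P-P\|$ satisfy*
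$$
g\lesssim\xi+(\eta+\sqrt\theta)\rho\sqrt n,\qquad \psi\lesssim\psi_0+\theta+\eta.
$$

*Proof.* The matrix $U'=DU(U^\top D^2U)^{-1/2}$ is an orthonormal basis for the column space of $DS$. Therefore
$$
g\le2\|U'^\top DS(I-\hat P)\|\le2\|U'^\top Y(I-\hat P)\|+2\|U'^\top DE\|.
$$
For the second term,
$$
\|U'^\top DE\|\le2\|U^\top D^2E\|\lesssim\xi+\eta\|E\|.
$$
For the first, let $\hat\Pi$ be the left singular projection of $Y$ matching $\hat P$. The $d$-th singular value of $DS$ is at least $\sqrt\lambda/2$, so (6) gives $\|(I-\hat\Pi)U'\|\lesssim\min\{1,\|E\|/\sqrt\lambda\}$. Since $Y(I-\hat P)=(I-\hat\Pi)Y(I-\hat P)$, another use of (6) yields
$$
g\lesssim\xi+\big(\eta+\min\{1,\|E\|/\sqrt\lambda\}\big)\|E\|.
$$
If $n\le T$, then $\|E\|\lesssim\xi$. Otherwise $\|E\|\lesssim\rho\sqrt n$. The bound on $g$ follows in both cases.

The bound on $\psi$ is trivial if $\psi_0=1$ or $\theta=1$. Otherwise it follows from $\psi=\|V^\top(I-\hat P)\|\le g/\sqrt\lambda$. ∎

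## Appendix C: Proof of the Upper Bound for the ASE

*Proof of Theorem 1.* The rows of $\hat X$ have norm at most one, so the error is at most $2$. We may therefore assume that $\eta$ is small enough for (4), and work on $\mathcal E$. Since $\|S(I-\hat P)\|_{2,\infty}\le\min\{\psi,g\}$, Lemma 2 gives
$$
\ell(\hat X,X^\star)\lesssim\eta+\psi\big(\xi+\min\{\psi,g\}\big).\tag{7}
$$
Put $\mu=\lambda+n\rho^2$.

Suppose first that $\mu>1$. If $\theta=1$, then $r_{\rm ASE}\ge1$ and there is nothing to prove. Otherwise $\lambda>1/2$, so $\psi_0\lesssim\xi$. By Lemma 3 and (4), the right side of (7) is $O(\eta+\theta^2)$.

Now suppose that $\mu\le1$. We have $\sqrt\theta\rho\sqrt n\le\theta\sqrt\mu$, so $g\lesssim\xi+\theta\sqrt\mu+\eta$. Thus (7) gives
$$
\ell(\hat X,X^\star)\lesssim\eta+(\psi_0+\theta)(\xi+\theta\sqrt\mu).
$$
If $\psi_0<\theta$, then $\xi=\psi_0\sqrt\lambda\le\theta\sqrt\mu$. If $\psi_0>\theta$, then $\theta<1$ and $\mu\le2\lambda$, so $\theta\sqrt\mu\le\sqrt2\,\xi$. In these cases, and also when $\psi_0=\theta$, the product is $O(\psi_0\xi+\theta^2\sqrt\mu)$. Apply (5). ∎

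## Appendix D: Removing the Attenuation

Here $\lambda\ge2+\delta$. In this appendix $\lesssim$ may depend on $\delta$, while $O(\cdot)$ hides absolute constants. Put $q=2/(4+\delta)$, so that
$$
\max\{1/3,\ 1/(2+\delta)\}<q<1/2.
$$
We choose constants in the following order, each in terms of $\delta$ and its predecessors: $\alpha$ small, $C_1$ large, $\zeta$ small, $\gamma_0$ large, and $C_2$ large.

Let $m=0$ if $\lambda\ge C_1\log n$. Otherwise let
$$
m=\min\Big\{n,\Big\lceil C_1d\log n\,\log\Big(1+\frac n{\alpha d\lambda}\Big)\Big\rceil\Big\}.
$$
Put $h=d+\log n+m\log(en/m)$, omitting the last term when $m=0$. If $m>0$, then $n/m\le n/(d\lambda)$, and so $h\lesssim d\log n\,\log^2(2n/(d\lambda))$. Thus, for $\gamma\ge1$,
$$
\rho\sqrt{h/\gamma}\lesssim(1+\omega)\varepsilon.\tag{8}
$$

### D.1 The estimator

We set aside a few influential vertices and compress the rest into three blocks. We then fit the inner products between distinct blocks, where attenuation only rescales the signal.

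1. **Peel.** If $m=0$, set $\mathcal H=\emptyset$ and $\mathcal L=[n]$. Otherwise let $S'=Y\hat P$, with rows $s_i'$, and write $G'_{\mathcal K}=\sum_{i\in\mathcal K}s_i's_i'^\top$. Starting from $\mathcal L=[n]$, move vertices from $\mathcal L$ to $\mathcal H$ one at a time, as long as some $i\in\mathcal L$ satisfies
$$
s_i'^\top(G'_{\mathcal L}+\alpha\lambda I)^{-1}s_i'>1/(C_1\log n).
$$

2. **Split.** Independently of the data and of one another, give all vertices one of six labels. These divide $\mathcal L$ into sets $\mathcal I_k,\mathcal J_k$, $k=1,2,3$. The label of each $\mathcal I_k$ has probability $\alpha/3$, and that of each $\mathcal J_k$ has probability $(1-\alpha)/3$.

3. **Compress.** Let $W_k$ hold the right singular vectors of $Y_{\mathcal I_k}$ for its $\min\{d,\operatorname{rank}Y_{\mathcal I_k}\}$ largest singular values, breaking ties using only $Y_{\mathcal I_k}Y_{\mathcal I_k}^\top$. Let $\bar Y_k$ have rows $y_j/\|W_k^\top y_j\|$ for $j\in\mathcal J_k$, and put
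$$
K_k=(W_k^\top\bar Y_k^\top\bar Y_kW_k+\alpha\lambda I)^{-1/2},\qquad B_k=\bar Y_kW_kK_k.
$$
Form $\Gamma$ by stacking the three blocks $B_k^\top\bar Y_k$ and the one-row blocks $y_i^\top$, $i\in\mathcal H$. Let $b(i)$ be the block built using vertex $i$, so $b(i)=k$ on $\mathcal I_k\cup\mathcal J_k$. A subscript $b$ selects a block and $-b$ deletes it. The map $\operatorname{off}$ sets diagonal blocks to zero.

4. **Fit.** Call a matrix $A'$ with $d$ columns *admissible* if
$$
(\lambda/2)I\preceq A'^\top A'\preceq2nI,\qquad A_b'^\top A_b'\preceq qA'^\top A'\quad\text{for every block }b.
$$
Let $\hat A$ minimize $\|\operatorname{off}(\Gamma\Gamma^\top-A'A'^\top)\|$ over this compact set. If the set is empty, output zero.

5. **Regress.** The $i$-th row of $\check X$ is $\hat A_{-b(i)}^+\Gamma_{-b(i)}y_i$, normalized to unit length.

All these steps can be computed from inner products of the $y_i$, hence from $R$.

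**Proposition 1.** *Suppose that one of the following holds.*

*(A) $\gamma\ge\gamma_0$, $\theta\le\gamma^{-1/2}$ and $h\le T$. In this case set $\chi=\gamma^{-1/2}$.*

*(B) $\gamma<\gamma_0$, condition (ii) of Theorem 3 holds, and $\varepsilon\le\zeta$. In this case set $\chi=1$.*

*Put $\tau=\chi\rho\sqrt h$. With probability at least $1-n^{-2}$, $\ell(\check X,X^\star)\lesssim\varepsilon+\theta^2+\tau$.*

We assume (A) or (B) for the rest of this appendix. In case (B), $m=0$. In both cases the choice of constants gives
$$
\theta=n\rho^2/\lambda,\qquad \max\{\theta,\ \rho\sqrt h,\ \rho\sqrt{T/\lambda}\}\le\chi,\qquad \varepsilon\le\rho\sqrt h\le\zeta.\tag{9}
$$

On $\mathcal E$ we have $\|D\|\le2$, because $s_i^\top(s_i+e_i)\ge1-O(\varepsilon)$. Also $\|D^{-1}\|=O(1+\gamma^{-1/2})$. Moreover, $(1+1/\gamma)\rho^2(n+T)/\lambda$ is $O(\gamma_0^{-1/2})$ in case (A), and at most $(1+\gamma_0)/C_2$ in case (B). Hence (3), and (6) applied to $Y_{\mathcal I_k}$, give
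$$
\|E\|\le\zeta\sqrt\lambda,\qquad \|S_{\mathcal I_k}(I-W_kW_k^\top)\|\le2\|D^{-1}\|\|D\|\|E\|\le\zeta\sqrt\lambda.\tag{10}
$$
If $m>0$, we are in case (A). Then (3), (4), (6) and Lemma 3 also give
$$
\|D-I\|\le\zeta,\qquad \|S'-DS\|\le\zeta\sqrt\lambda,\qquad \|S'-S\|_{2,\infty}\le\zeta.\tag{11}
$$

We will use one elementary fact. If $\|B'-D'B\|\le t\sqrt\lambda$ and $\|D'-I\|\le t\le1$, then $\big|\|B'v\|-\|Bv\|\big|\le t(\|Bv\|+\sqrt\lambda)$ for unit $v$. Consequently,
$$
B'^\top B'=B^\top B\pm O(t)(B^\top B+\lambda I).\tag{12}
$$

### D.2 Controlling the compressed matrix

Write $G_{\mathcal K}=S_{\mathcal K}^\top S_{\mathcal K}$, $A=\Gamma V$ and $F=\Gamma P_\perp$. Then $\Gamma\Gamma^\top=AA^\top+FF^\top$.

**Lemma 4.** *Always $|\mathcal H|\le m$. On $\mathcal E$, outside an event of probability $n^{-2}/3$, the following hold for $k=1,2,3$ and $j\in\mathcal L$:*
$$
G_{\mathcal J_k}=\tfrac13G_{\mathcal L}\pm O(\alpha)(G_{\mathcal L}+\lambda I),\qquad \|S_{\mathcal L}(I-W_kW_k^\top)\|^2\le3\alpha\lambda,\qquad \|W_k^\top s_j\|\ge1-6\alpha.
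$$

*Proof.* By the matrix determinant lemma, each removal multiplies $\det(I+G'_{\mathcal L}/(\alpha\lambda))$ by at most $\exp(-1/(C_1\log n))$. This determinant never falls below $1$. Initially it is at most $(1+n/(\alpha d\lambda))^d$, since $G'_{[n]}$ has rank at most $d$ and trace at most $n$. Thus $|\mathcal H|\le m$.

When $m=0$, define $S'=S$ for the purposes of this proof. In either case,
$$
s_j'^\top(G'_{\mathcal L}+\alpha\lambda I)^{-1}s_j'\le1/\max\{\lambda,C_1\log n\},\qquad j\in\mathcal L.\tag{13}
$$

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $d\times d$ matrices with $\|H_j\|\le a$ and $\|\sum\mathbb EH_j^2\|\le v$,
$$
\Pr\Big(\Big\|\sum H_j\Big\|\ge t\Big)\le2d\exp\big(-t^2/(2v+2at/3)\big).
$$
Condition on the data. Let $\mathcal K$ be one of the six sets, with label probability $p\ge\alpha/3$. Take
$$
H_j=(\mathbf 1\{j\in\mathcal K\}-p)w_jw_j^\top,\qquad w_j=(G'_{\mathcal L}+\alpha\lambda I)^{-1/2}s_j'.
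$$
The $w_j$ span at most $d$ dimensions and $\sum w_jw_j^\top\preceq I$. By (13) we may take $a=v=1/(C_1\log n)$ and $t=\alpha p$. For large $C_1$, with probability at least $1-n^{-2}/3$, all six sets satisfy
$$
G'_{\mathcal K}=pG'_{\mathcal L}\pm\alpha p(G'_{\mathcal L}+\alpha\lambda I).
$$
By (11) and (12), or trivially when $m=0$, it follows that
$$
G_{\mathcal K}=pG_{\mathcal L}\pm2\alpha p(G_{\mathcal L}+\lambda I).
$$
Taking $\mathcal K=\mathcal J_k$ proves the first claim.

Now take $\mathcal K=\mathcal I_k$ and a unit vector $u$ with $W_k^\top u=0$. By (10),
$$
p(1-2\alpha)u^\top G_{\mathcal L}u\le(\zeta^2+2\alpha p)\lambda,
$$
which proves the second claim. It also gives $u^\top(G'_{\mathcal L}+\alpha\lambda I)u\le5\alpha\lambda$. By Cauchy–Schwarz and (13), $(u^\top s_j')^2\le5\alpha$. Thus $(u^\top s_j)^2\le6\alpha$, proving the third claim. ∎

For $j\in\mathcal J_k$, put $t_j=1/\max\{\|W_k^\top s_j\|,1/2\}$. Let $\bar S_k$ and $\bar E_k$ have rows $t_js_j$ and $t_je_j$.

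**Lemma 5.** *On the event of Lemma 4, outside a further event of probability $n^{-2}/3$,*
$$
\bar Y_k=(I+\Delta_k)(\bar S_k+\bar E_k),\qquad \Delta_k\text{ diagonal},\qquad \|\Delta_k\|=O(\rho\sqrt h),\tag{14}
$$
*and*
$$
\|\operatorname{off}(FF^\top)\|\lesssim\lambda(\theta^2+\tau),\qquad \max_i\|F_{-b(i)}e_i\|\lesssim\sqrt\lambda\,\tau.\tag{15}
$$

*Proof.* Condition on the labels. We first replace $\mathcal H$ by an arbitrary fixed set of size at most $m$, and form all the objects of Step 3 from that set. Distinct blocks then depend on disjoint sets of noise rows. Each use of Lemma 1 below has $t=Ch$, for a large absolute constant $C$.

Since $W_k$ is independent of the noise on $\mathcal J_k$, Lemma 1 gives
$$
\max_{j\in\mathcal J_k}\|W_k^\top e_j\|=O(\rho\sqrt h),\qquad \|E_{\mathcal H}\|\lesssim\rho\sqrt{T+h}.\tag{16}
$$
Let $F'$ be one of $F_1,F_2,F_3$, or the rows of $F$ indexed by a subset of $\mathcal H$. Let $\mathcal K$ be a single vertex or a subset of $\mathcal H$, disjoint from the vertices used to build $F'$. Both $\operatorname{rank}F'$ and $|\mathcal K|$ are at most $h$. Conditioning on $F'$ gives
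$$
\|F'E_{\mathcal K}^\top\|\lesssim\rho\sqrt h\,\|F'\|.\tag{17}
$$

Next define
$$
L_k=W_k(W_k^\top\bar S_k^\top\bar S_kW_k+\lambda I)^{-1/2},\qquad \Xi_k=\bar E_k^\top(\bar S_k+\bar E_k)L_k.
$$
Then $\|\bar S_kL_k\|\le1$ and $\|L_k\|\le\lambda^{-1/2}$. Write $\bar\Xi_k=\mathbb E[\Xi_k\mid W_k]$ and $\Xi_k^\circ=\Xi_k-\bar\Xi_k$. Given $W_k$, the rows of $\bar E_k$ are independent and $4\rho^2$-subgaussian, so
$$
\|\bar\Xi_k\|\le4n\rho^2/\sqrt\lambda=4\theta\sqrt\lambda.
$$
Let $B$ be independent of the noise on $\mathcal I_k\cup\mathcal J_k$, and put $u=\operatorname{rank}B+h\le T+h$. Both parts of Lemma 1, followed by (9), give
$$
\|B^\top\Xi_k^\circ\|\lesssim\|B\|\Big(\rho\sqrt u+\frac{\rho^2(\sqrt{nu}+u)}{\sqrt\lambda}\Big)\lesssim\|B\|\rho\sqrt u.
$$
Apply this with $B=I$. For $k\ne l$, apply it also to the last two terms of
$$
\Xi_k^\top P_\perp\Xi_l=\bar\Xi_k^\top P_\perp\bar\Xi_l+(P_\perp\bar\Xi_k)^\top\Xi_l^\circ+\Xi_k^{\circ\top}(P_\perp\Xi_l),
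$$
where the matrices in parentheses have rank at most $d$. Using (9), we obtain
$$
\|\Xi_k\|\lesssim\chi\sqrt\lambda,\qquad \|\Xi_k^\top P_\perp\Xi_l\|\lesssim\lambda\theta^2+\sqrt\lambda\,\tau.\tag{18}
$$

There are at most $e^h$ candidate sets $\mathcal H$, and we have used $e^{O(h)}$ events for each. So with probability at least $1-n^{-2}/3$, the bounds (16)–(18) hold for all candidates at once. From now on $\mathcal H$ is the set chosen in Step 1.

Lemma 4 and (16) give (14). By (10) and (14), $\|\bar S_kv\|\le2\|\bar Y_kv\|+\sqrt\lambda$ for unit $v$. Hence $W_kK_k=L_kH_k$, where
$$
H_k=(W_k^\top\bar S_k^\top\bar S_kW_k+\lambda I)^{1/2}K_k,\qquad \|H_k\|\lesssim1.
$$
Since $\bar S_kP_\perp=0$,
$$
F_k^\top=P_\perp\bar E_k^\top(I+\Delta_k)^2(\bar S_k+\bar E_k)L_kH_k.
$$
We have $\|(\bar S_k+\bar E_k)L_k\|\le2$, and therefore
$$
\|F_k^\top-P_\perp\Xi_kH_k\|\lesssim\sqrt\lambda\,\rho\sqrt h.
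$$
Together with (9) and (18), this gives
$$
\|F_k\|\lesssim\chi\sqrt\lambda,\qquad \|F_kF_l^\top\|\lesssim\lambda(\theta^2+\tau)\quad(k\ne l).
$$

The remaining rows $F_{\mathcal H}=(DE)_{\mathcal H}P_\perp$ also have norm $\lesssim\chi\sqrt\lambda$, by (9) and (16). Thus the right side of (17) is always $\lesssim\sqrt\lambda\,\tau$. This proves the second bound in (15), and bounds $F_kF_{\mathcal H}^\top$.

Finally, the off-diagonal part of $F_{\mathcal H}F_{\mathcal H}^\top$ is four times the average, over all $\mathcal K\subseteq\mathcal H$, of its $(\mathcal K,\mathcal H\setminus\mathcal K)$ submatrix padded with zeros. Each of these has norm $\lesssim\sqrt\lambda\,\tau$ by (17). This proves the first bound in (15). ∎

**Lemma 6.** *On the event of Lemma 5, $A$ is admissible.*

*Proof.* The definition of $B_k$ gives $\|B_k\|\le1$ and $\|(I-B_kB_k^\top)^{1/2}\bar Y_kW_k\|^2\le\alpha\lambda$. Lemma 4, (10) and (14) give $\|\bar Y_k(I-W_kW_k^\top)\|^2=O(\alpha\lambda)$. Hence
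$$
0\preceq\bar Y_k^\top(I-B_kB_k^\top)\bar Y_k\preceq O(\alpha\lambda)I.
$$
Now $t_j=1+O(\alpha)$ and $V^\top(G_{\mathcal L}+\lambda I)V\preceq2\Lambda$. By (12) and Lemma 4,
$$
A_k^\top A_k=\tfrac13V^\top G_{\mathcal L}V\pm O(\alpha)\Lambda.
$$
By (10)–(12), the rows in $\mathcal H$ contribute $V^\top G_{\mathcal H}V\pm O(\zeta)\Lambda$. Summing gives $A^\top A=\Lambda\pm O(\alpha)\Lambda$.

Each compressed block satisfies $A_k^\top A_k\preceq(1/3+O(\alpha))\Lambda$. Each one-row block satisfies $A_b^\top A_b\preceq I\preceq\Lambda/(2+\delta)$. Since $\lambda I\preceq\Lambda\preceq nI$, admissibility follows for small $\alpha$. ∎

### D.3 Recovering the latent positions

**Lemma 7.** *If $A$ and $A'$ are any admissible matrices and $\|\operatorname{off}(A'A'^\top-AA^\top)\|\le r$, then $\|A'-AQ\|\lesssim r/\sqrt\lambda$ for some $Q\in\mathbb O_d$.*

*Proof.* Write $A'A'^\top-AA^\top=\Delta+\Omega$, with $\Delta$ block diagonal and $\|\Omega\|\le r$. After exchanging $A$ and $A'$ if necessary, there is a unit vector $v$, supported on one block, with $\Delta v=-\|\Delta\|v$.

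Let $\Pi$ project onto the column space of $A$. Admissibility gives $p:=v^\top\Pi v\le q$. The vector $w=(I-\Pi)v$ equals $(1-p)v$ plus a vector orthogonal to $v$ of squared norm $p(1-p)$. Since $A^\top w=0$,
$$
0\le\|A'^\top w\|^2=w^\top(\Delta+\Omega)w\le(1-p)\big(r-(1-2p)\|\Delta\|\big).
$$
Thus $\|\Delta\|\le r/(1-2q)$, and $r':=\|A'A'^\top-AA^\top\|\lesssim r$.

It follows that $\|(I-\Pi)A'A'^\top\|\le r'$, so $\|(I-\Pi)A'\|\le r'\sqrt{2/\lambda}$. Take polar decompositions $A=U_AK$ and $U_A^\top A'=K'Q$, where $U_A$ has orthonormal columns and $K,K'\succeq0$. Then $\|K'^2-K^2\|\le r'$. If $u$ is a unit eigenvector of $K'-K$ with eigenvalue $t$, then
$$
u^\top(K'^2-K^2)u=t\,u^\top(K'+K)u.
$$
Hence $\|K'-K\|\le r'\sqrt{2/\lambda}$. The claim follows from $A'-AQ=U_A(K'-K)Q+(I-\Pi)A'$. ∎

*Proof of Proposition 1.* Work on the event of Lemma 5, which has probability at least $1-n^{-2}$. By Lemma 6 and the definition of $\hat A$,
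$$
\|\operatorname{off}(\hat A\hat A^\top-AA^\top)\|\le2\|\operatorname{off}(FF^\top)\|.
$$
Lemma 7 and (15) give $Q\in\mathbb O_d$ with $\|\hat A-AQ\|\lesssim\sqrt\lambda(\theta^2+\tau)$. Admissibility gives $\hat A_{-b}^\top\hat A_{-b}\succeq(\lambda/4)I$. Thus, for every block,
$$
\|\hat A_{-b}^+\|\le2/\sqrt\lambda,\qquad \|\hat A_{-b}^+A_{-b}-Q^\top\|\lesssim\theta^2+\tau.
$$

Step 5 is unchanged if $y_i$ is replaced by its positive multiple $s_i+e_i$. For $b=b(i)$,
$$
\hat A_{-b}^+\Gamma_{-b}(s_i+e_i)=\hat A_{-b}^+A_{-b}(x_i+V^\top e_i)+\hat A_{-b}^+F_{-b}e_i.
$$
By (3) and (15), the distance of this vector from $Q^\top x_i$ is $\lesssim\varepsilon+\theta^2+\tau$. Normalization at most doubles the distance to a unit vector. ∎

## Appendix E: Constructing Hard Instances

Assumption 2 holds throughout. Fix orthonormal centered vectors $v_1,\dots,v_d\in\mathbb R^T$. The centered vectors orthogonal to them form a space $\mathcal W$ of dimension $T-1-d\ge T/2$.

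All signal rows below are centered and have norm at least $1$, so any independent $\rho^2$-subgaussian noise rows are allowed in $\mathcal P$. A uniform unit vector in dimension $k$ is $1/k$-subgaussian. Hence noise that is uniform on a sphere of radius at most $(2\gamma)^{-1/2}$, in dimension at least $T/2$, is allowed.

Say that $r$ is *unavoidable* if every estimator, possibly randomized, has error at least $r$ with probability at least $1/3$ under some model in $\mathcal P$. We use Le Cam's method of two priors in the following form.

**Lemma 8.** *Let $\Phi(X)$ be the largest distance between two rows of $X$, over a fixed set of pairs. Suppose two priors on models induce the same law of $Z$. Suppose also that each, with probability at least $7/8$, produces a model in $\mathcal P$, with $\Phi(X^\star)\le t$ for one prior and $\Phi(X^\star)\ge t+4r$ for the other. Then $r$ is unavoidable.*

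*Proof.* We have $|\Phi(X)-\Phi(X')|\le2\ell(X,X')$. For any estimator $\tilde X$, either $\{\Phi(\tilde X)\ge t+2r\}$ or its complement has probability at least $1/2$ under the common law. So under one of the priors, with probability at least $3/8$, the model lies in $\mathcal P$ and the error is at least $r$. ∎

**Lemma 9.** *A constant multiple of each of the following is unavoidable:*

*(a) $\min\{1,\varepsilon\}$, even among models with $\kappa=O(1)$;*

*(b) $\theta\min\{\theta,\gamma^{-1/2}\}$;*

*(c) $\beta$, if $\gamma\ge1$ and $\lambda\le2-\delta$. Here the constant depends on $\delta\in(0,1]$.*

*Proof.* (a) Divide the vertices into $d$ classes whose sizes differ by at most one. Mark half of each class, rounding down. Put $\rho'=\min\{\rho,(d+\log n)^{-1/2}\}$. In class $k$, let $Z_i=v_k$ at unmarked vertices and $Z_i=v_k+\rho'g_i$ at marked vertices. The $g_i$ are independent standard Gaussian vectors in $\operatorname{span}\{v_l:l\ne k\}$.

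The first prior treats $\rho'g_i$ as noise. The second treats all of $Z$ as signal. Under both, the unmarked vertices ensure that $\lambda_d^\star\ge n/(4d)\ge\lambda$. By Lemma 1, with probability at least $0.99$,
$$
\sqrt{\lambda_1^\star}\lesssim\sqrt{n/d}+\rho'\sqrt n\lesssim\sqrt{n/d},
$$
so that $\kappa=O(1)$.

Let $\Phi$ be the largest distance within a class. It is zero under the first prior. With probability at least $0.99$, $\max_i\|g_i\|^2\gtrsim d+\log n$. On this event, $\Phi\gtrsim\min\{1,\varepsilon\}$ under the second prior. Apply Lemma 8, with $\mathcal P$ restricted to bounded $\kappa$.

(b) Put
$$
a^2=\frac{400\lambda}{n}\le1,\qquad \sin\phi=\min\Big\{\frac12,\frac{\rho^2}{2a^2}\Big\}\asymp\theta,\qquad b=\min\Big\{1,\frac{(2\gamma)^{-1/2}}{\sin\phi}\Big\},
$$
with $\phi$ acute. Let $u$ be a uniform unit vector in $\mathcal W$, and let $w=v_2\cos\phi+u\sin\phi$. Use $\lceil\lambda\rceil$ noiseless copies of each $v_k$ with $k\ne2$, one special vertex, and $n'\ge n/2$ bulk vertices. Let $g_i$ be independent standard normal scalars.

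- Under the first prior, the bulk signals are $v_1+ag_iv_2$, with Gaussian noise of covariance $\rho^2I/2$. The special signal is $v_1+bv_2\cos\phi$, with noise $bu\sin\phi$.
- Under the second prior, $u$ is drawn as part of the model. The bulk signals are $v_1+ag_iw$, with Gaussian noise of covariance $\rho^2I/2+a^2(v_2v_2^\top-ww^\top)$. The special signal is $v_1+bw$, without noise.

The second covariance lies between $0$ and $\rho^2I$, because $\|v_2v_2^\top-ww^\top\|=\sin\phi$. Under both priors the special row is $v_1+bw$, and the bulk rows are independent of it and i.i.d. $\mathcal N(v_1,\rho^2I/2+a^2v_2v_2^\top)$. The laws of $Z$ therefore agree.

With probability at least $7/8$, each of $[1/2,2]$ and $[-2,-1/2]$ contains at least $n'/10$ of the $g_i$. For any unit vector $(z_1,z_2)$, one of these two groups satisfies
$$
\frac{(z_1+ag_iz_2)^2}{1+a^2g_i^2}\ge\frac{a^2}{20}.
$$
The standardized bulk signals thus have a Gram matrix with smallest eigenvalue at least $n'a^2/200\ge\lambda$ in their plane. So the model belongs to $\mathcal P$.

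The angle between the special signal and $v_1$ is $\arctan(b\cos\phi)$ under the first prior and $\arctan b$ under the second. These differ by at least $b\sin^2\phi/4\asymp\theta\min\{\theta,\gamma^{-1/2}\}$. Apply Lemma 8 to the distance between the special vertex and a copy of $v_1$.

(c) Put $\mu=\max\{\lambda,1/\gamma\}\le2-\delta$, and define
$$
a^2=\frac{\mu}{2-\mu},\qquad b^2=a^2+\frac1{2\gamma}.
$$
Let $(p_1,p_2)$ be a uniformly random pair of unit vectors in $\mathcal W\oplus\operatorname{span}(v_2)$ with $p_1^\top p_2=a/b$. The data consist of the rows $v_1+bp_1$ and $v_1-bp_2$, two copies of each of $v_3,\dots,v_d$, and copies of $v_1$ at all other vertices. There are at least three of the latter.

Prior $j\in\{1,2\}$ draws $p_j$ and takes the signal to be the projection of the data onto $\operatorname{span}(v_1,p_j,v_3,\dots,v_d)$. This projection is determined by $p_j$. Only one row has noise, and given $p_j$ that noise is uniform on a sphere of radius $(2\gamma)^{-1/2}$ in dimension $T-1-d$.

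The two special signals lie on opposite sides of $v_1$, at angles $\phi_1=\arctan b$ and $\phi_2=\arctan a$. Note that $\mu=2\sin^2\phi_2$. Subtract $\mu I$ from the restriction of $S^\top S$ to the $(v_1,p_j)$ plane. The first diagonal entry is then at least $1$, and the second is
$$
\sin^2\phi_1-\sin^2\phi_2\ge\sin^2(\phi_1-\phi_2).
$$
The off-diagonal entry has absolute value at most $\sin(\phi_1-\phi_2)$. So this matrix is positive semidefinite, and $\lambda_d^\star\ge\mu\ge\lambda$.

The two priors exchange the angles of the special vertices, and
$$
\phi_1-\phi_2\ge\frac{b-a}{1+b^2}=\frac1{2\gamma(a+b)(1+b^2)}\ge\frac{c_\delta}{\gamma\sqrt\mu}\ge c_\delta\beta.
$$
Apply Lemma 8 to the first special vertex and a copy of $v_1$. ∎

**Lemma 10.** *For each of the following quantities, there is a model in $\mathcal P$ under which the ASE has error at least a constant multiple of it with probability at least $1/3$:*

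*(a) $\min\{1,1/\gamma\}$;*

*(b) $\theta^2\min\{1,\sqrt{\lambda+n\rho^2}\}$, provided $d\rho^2\le1/8$.*

*Proof.* (a) Use $d$ balanced classes with signals $v_1,\dots,v_d$. Give one vertex of the first class the noise $(2\gamma)^{-1/2}u$, with $u$ a uniform unit vector in $\mathcal W$, and leave the others noiseless. The noisy row makes angle $\phi=\arctan((2\gamma)^{-1/2})$ with $v_1$.

In the $(v_1,u)$ plane, the smaller eigenvalue of $Y^\top Y$ is at most $\sin^2\phi<1$, so the ASE discards its eigenvector. The retained eigenvector lies between $v_1$ and the noisy row, and is at least as close to $v_1$. Hence the embedded noisy row has norm at most $\cos(\phi/2)$. The error is at least $1-\cos(\phi/2)\gtrsim\min\{1,1/\gamma\}$.

(b) Put $\mu=\lambda+n\rho^2$, $k=\lceil\mu\rceil$ and $b^2=\mu/(2k)\asymp\min\{1,\mu\}$. Use $k$ noiseless copies of each of
$$
\sqrt{1-b^2}\,v_1+bv_2,\qquad \sqrt{1-b^2}\,v_1-bv_2,\qquad v_3,\dots,v_d.
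$$
These occupy $dk\le n/2$ vertices. Fix a unit vector $u\in\mathcal W$ and put $p=(v_2+u)/\sqrt2$. The other $n'\ge n/2$ vertices have signal $v_1$ and noise $\pm\rho p$, with independent fair signs. This model belongs to $\mathcal P$.

With probability at least $1/3$, each sign occurs at least $n'/3$ times. Let $G$ be the restriction of $Y^\top Y$ to $\operatorname{span}(v_1,v_2,u)$. On this event, every unit vector $w=(w_1,w_2,w_3)$ in these coordinates satisfies
$$
w^\top Gw\ge\mu w_2^2+\frac n6\big(w_1^2+\rho^2(p^\top w)^2\big)\gtrsim n\rho^2.
$$
Also $u^\top Gu\le n\rho^2/2$. So the smallest eigenvalue $t$ of $G$ satisfies $t\asymp n\rho^2$ and $t\le n\rho^2/2<k$. The ASE discards a corresponding unit eigenvector $w$, and the display gives $w_1^2\le3\rho^2\le1/2$.

Since $v_2-u$ is orthogonal to $v_1$ and $p$, we have $G(v_2-u)=\mu v_2$. Therefore $(\mu-t)w_2=-tw_3$. With $w_2^2+w_3^2\ge1/2$, this gives $|w_2|\gtrsim t/\mu\asymp\theta$.

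The signals $\sqrt{1-b^2}\,v_1\pm bv_2$ are at distance $2b$, while their embeddings are at distance $2b\sqrt{1-w_2^2}$. The error is thus at least $bw_2^2/2\gtrsim b\theta^2$. ∎

## Appendix F: Proofs of the Optimality Results

*Proof of Theorem 2.* It suffices to treat the largest term of $r_{\rm ASE}$. If $\gamma<1$, Lemma 10(a) gives error of constant order. If $d\rho^2>1/8$, Lemma 9(a) does the same. Otherwise Lemmas 9(a), 10(a) and 10(b) cover all terms except $\beta$. If $\lambda\ge1$, then $\beta\le1/\gamma$. If $\lambda<1$, use Lemma 9(c) with $\delta=1$. ∎

*Proof of Theorem 3.* Constants may depend on $\delta$. We take $\gamma_0\ge1$ and $C_1\log2\ge3$, so that condition (ii) implies $\lambda\ge2+\delta$. Part (a) then follows from Lemma 9.

For part (b), the zero estimator has error $1$, so we may assume $\varepsilon\le\zeta$. If $\gamma<\gamma_0$, apply case (B) of Proposition 1. There $\tau=\varepsilon$ and $\theta^2\lesssim\theta\min\{\theta,\gamma^{-1/2}\}$, which gives the claim.

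Suppose now that $\gamma\ge\gamma_0$. We first consider a constrained version of the ASE. Let $\bar\psi=C(\psi_0+\theta+\eta)$ be the bound of Lemma 3. Choose $W\in\mathbb R^{T\times d}$ with orthonormal columns to minimize
$$
\|Y(I-WW^\top)\|_{2,\infty}\quad\text{subject to}\quad\|WW^\top-\hat P\|\le\bar\psi,
$$
and output $YW$. The possible outputs are unchanged when $Y$ is multiplied on the right by an orthogonal matrix. So the procedure can be run on any $n\times T$ factorization of $R$.

On $\mathcal E$, the choice $W=V$ is feasible and has objective $O(\xi)$. Every minimizer therefore satisfies $\|S(I-WW^\top)\|_{2,\infty}\lesssim\xi$ and $\|WW^\top-P\|\le2\bar\psi$. Lemma 2 and (5) give
$$
\ell(YW,X^\star)\lesssim\eta+\bar\psi\xi\lesssim\varepsilon+\frac1\gamma+\beta+\frac\theta{\sqrt\gamma}\lesssim r_\star+\frac1\gamma.
$$
The last step uses $\beta\le1/\gamma$ for $\lambda\ge1$, and $\theta/\sqrt\gamma\le1/\gamma+\theta\min\{\theta,\gamma^{-1/2}\}$.

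This proves part (b) in three situations:

- If $\lambda<2$, then $1/\gamma\lesssim\beta$.
- If $\theta>\gamma^{-1/2}$, then $1/\gamma\le\theta\min\{\theta,\gamma^{-1/2}\}$.
- If $\lambda\ge2+\delta$ and $h>T$, then $1/\gamma\le\rho\sqrt{h/\gamma}\lesssim(1+\omega)\varepsilon$ by (8).

In the remaining situation, case (A) of Proposition 1 applies. By (8), it gives
$$
\ell(\check X,X^\star)\lesssim(1+\omega)\varepsilon+\theta^2=r_\star+\omega\varepsilon.\qquad∎
$$
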